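# When is the robust value function of a POMDP convex?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust value function of a partially observable Markov decision process (POMDP) is known to be convex in the belief state if the uncertainty set is convex and rectangular. We drop both assumptions and determine exactly which compact uncertainty sets guarantee convexity. For every other set, we identify the worst-case loss of convexity in one step and derive a sharp error bound for value iteration with α-vectors. When only the transitions are uncertain and every two states share an observation, our condition takes a geometric form, which shows that a rectangular set must be convex. When the observation probabilities are uncertain, the condition admits new sets, including a two-state example that no rectangular set can reproduce.

## 1. Introduction

Many planning algorithms for a POMDP represent the value function as a maximum of linear functions, called α-vectors (Smallwood & Sondik, 1973; Pineau et al., 2003). This is possible because the value function is convex in the belief state. Osogami (2015, Theorem 1) extended the convexity to robust POMDPs, in which an adversary chooses the transition and observation probabilities from an uncertainty set. That theorem assumes that the set is convex. It also assumes that the set is *rectangular*: the choices at different states do not constrain one another.

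Rectangularity generally fails when one unknown parameter, such as the accuracy of a sensor, affects several states. Convexity fails when there are finitely many candidate models. Later convexity results keep a convex rectangular structure (Nakao et al., 2021; Horák et al., 2023) or require a worst case that does not depend on the belief (Saghafian, 2018). All of these are sufficient conditions.

Our first contribution is a necessary and sufficient condition for arbitrary compact uncertainty sets. The robust value function is convex for all rewards exactly when the set is *mergeable*, a property defined through garblings of the observation.

Our second contribution is quantitative. A single number δ, which vanishes exactly for mergeable sets, equals the largest loss of convexity in one step. With rewards in $[0,1]$ and discount rate $\gamma<1$, α-vectors approximate the robust value function within $\gamma\delta/(1-\gamma)^2$. The corresponding factor is optimal for every finite horizon.

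Our third contribution is an explicit description of mergeable sets when the sensor is known. It holds precisely for the sensors under which every two states share an observation, and it gives a converse to Osogami's theorem.

Our fourth contribution is a family of mergeable sets with shared sensor parameters. We prove that it cannot be reduced to rectangular sets, even by enlarging the set of observations.

Section 2 presents the general theorems, and Section 3 treats known and uncertain sensors. Section 4 works out two examples, and Section 5 reviews related work. The proofs are in the appendices.

## 2. Convexity of the robust value function

Let $\mathcal S$, $\mathcal A$ and $\mathcal Z$ be finite sets of states, actions and observations, with $|\mathcal S|\ge2$. Let $\mathcal B$ be the simplex of beliefs, with vertices $e_s$. A *kernel* $p$ specifies the probability $p(t,z|s)$ of moving from $s$ to $t$ and observing $z$. The uncertainty set $\mathcal P^a$ of action $a$ is any nonempty compact set of kernels. It is *rectangular* if it is a product, over $s$, of sets of distributions $p(\cdot,\cdot|s)$. The horizon is $N$, the discount rate is $0<\gamma\le1$, and the reward $r_n(s,a)$ may depend on the time $n$.

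A *table* is a nonnegative matrix $x$ with rows indexed by $\mathcal S$ and finitely many columns $x_i$. We read it as the joint law of the next state and a signal. For $b\in\mathbb R_+^{\mathcal S}$, the table $bp$ has entries $\sum_s b(s)p(t,z|s)$. The table $x\oplus x'$ lists the columns of both $x$ and $x'$. A *garbling* of $x$ is a table $xG$, where $G$ is a row-stochastic matrix.

We extend a continuous function $W$ on $\mathcal B$ to $\mathbb R_+^{\mathcal S}$ by $W(cb)=cW(b)$, and write $\langle W,x\rangle=\sum_iW(x_i)$. If $W$ is convex, its extension is subadditive, so
$$\langle W,xG\rangle\le\langle W,x\rangle. \tag{1}$$
In this notation, the robust Bellman equation of Osogami (2015) is $V_N=0$ and
$$V_n(b)=\max_{a\in\mathcal A}\big[r_n(\cdot,a)\cdot b+\gamma\,\Phi_{\mathcal P^a}V_{n+1}(b)\big],\qquad \Phi_{\mathcal P}W(b)=\min_{p\in\mathcal P}\langle W,bp\rangle. \tag{2}$$
The adversary chooses a kernel afresh at each step, and the belief is updated with that kernel. All our results concern (2). The operator $\Phi_{\mathcal P}$ preserves continuity, and we omit its subscript when the set is clear.

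A *splitting* of $b\in\mathcal B$ is a table $\bigoplus_i b_ip_i$ with finitely many parts, where $b_i\in\mathbb R_+^{\mathcal S}$, $\sum_ib_i=b$ and $p_i\in\mathcal P$. It arises when a public hint $i$ about the current state determines the kernel. A *lottery* at $b$ is a splitting $\bigoplus_j\lambda_jbq_j$, where $\lambda$ is a probability vector. Its hint is independent of the state.

**Definition 1.** The set $\mathcal P$ is *mergeable* if, for every $b\in\mathcal B$, every splitting of $b$ into two parts has a garbling that is a lottery at $b$. The *defect* of $\mathcal P$ is
$$\delta(\mathcal P)=\sup_{b\in\mathcal B}\ \sup_{x\text{ splitting of }b}d(x,b),\qquad d(x,b)=\inf_{G,\ y\text{ lottery at }b}\tfrac12\|xG-y\|_1,$$
where $\|\cdot\|_1$ sums the absolute values of the entries.

**Theorem 1.** *If every $\mathcal P^a$ is mergeable, then $V_n$ is convex for every $n$. Moreover, the following are equivalent for any nonempty compact set $\mathcal P$ of kernels.*

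- *(a) $\mathcal P$ is mergeable.*
- *(b) $\Phi_{\mathcal P}W$ is convex for every continuous convex $W$.*
- *(c) If all actions have the uncertainty set $\mathcal P$, then $V_0$ is convex for every choice of actions, rewards and horizon.*
- *(d) $\delta(\mathcal P)=0$.*

The proof is in Appendix A. It shows that lotteries of $2|\mathcal Z|+1$ kernels suffice in (a). Mergeability is thus a first-order statement in finitely many real variables, and it is decidable when $\mathcal P$ is given by rational polynomial inequalities.

Osogami's theorem is a special case. Let $\mathcal P$ be convex and rectangular, and garble $b_1p_1\oplus b_2p_2$ by forgetting the hint. The result is $(b_1+b_2)q$, where $q(\cdot,\cdot|s)$ averages the $p_i(\cdot,\cdot|s)$ with weights proportional to $b_i(s)$. Hence $q\in\mathcal P$. A set is also mergeable if one of its kernels is a garbling of all the others: garble each part to that kernel, then forget the hint.

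The defect also measures how far convexity can fail. Let $\operatorname{vex}f$ be the greatest convex minorant of $f$ on $\mathcal B$. Let $\mathcal W$ be the class of functions $\max_{\alpha\in\Lambda}\alpha\cdot b$ with $\Lambda\subset[0,1]^{\mathcal S}$ nonempty and compact.

For rewards in $[0,1]$, we define a value iteration on α-vectors. Set $\Lambda_N=\{0\}$. Let $\Lambda_n$ consist of the vectors $r_n(\cdot,a)+\gamma\beta$, with $a\in\mathcal A$ and $\beta\ge0$, such that
$$\forall p\in\mathcal P^a\quad\exists(\alpha_z)_z\in(\operatorname{conv}\Lambda_{n+1})^{\mathcal Z}\quad\forall s:\qquad \beta(s)\le\sum_{t,z}p(t,z|s)\alpha_z(t). \tag{3}$$
Unlike in the backup of Osogami (2015), the vectors $\alpha_z$ may depend on $p$. Put $U_n(b)=\max_{\alpha\in\Lambda_n}\alpha\cdot b$.

**Theorem 2.** *Every nonempty compact $\mathcal P$ satisfies*
$$\delta(\mathcal P)=\sup_{W\in\mathcal W}\ \sup_{b\in\mathcal B}\big[\Phi W(b)-\operatorname{vex}\Phi W(b)\big]. \tag{4}$$
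*If the rewards lie in $[0,1]$ and $\delta=\max_a\delta(\mathcal P^a)$, then*
$$0\le V_n-U_n\le\delta\sum_{k=1}^{N-n-1}k\gamma^k. \tag{5}$$
*For every $N$ and $\gamma$, the factor multiplying $\delta$ is the smallest possible, even if $U_n$ is replaced by $\operatorname{vex}V_n$.*

We prove (4) and (5) in Appendix B and the last assertion in Section 4. For time-independent rewards and $\gamma<1$, both recursions are contractions in the supremum norm. Their infinite-horizon limits therefore differ by at most $\gamma\delta/(1-\gamma)^2$.

## 3. Structure of mergeable sets

### 3.1. Known sensor

Suppose that $\mathcal P$ consists of the kernels
$$p(t,z|s)=T(t|s)\,\omega(z|t),\qquad T\in\mathcal T,$$
where the sensor $\omega$ is fixed and $\mathcal T$ is a nonempty compact set of transition matrices. States $t$ and $t'$ *share* the observation $z$ if $\omega(z|t)\omega(z|t')>0$. Define the set of predicted beliefs, its convex hull, and its set of *holes*:
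$$F(b)=\{bT:T\in\mathcal T\},\qquad K(b)=\operatorname{conv}F(b),\qquad H(b)=K(b)\setminus F(b).$$

**Theorem 3.** *Suppose that every two states share an observation. Then $\mathcal P$ is mergeable if and only if*

- *(i) $K(b)=\sum_sb(s)K(e_s)$ for every $b\in\mathcal B$, and*
- *(ii) $H(b)$ does not depend on $b$.*

*In particular, a rectangular set $\mathcal T=\prod_s\mathcal T_s$ gives a mergeable $\mathcal P$ if and only if every $\mathcal T_s$ is convex.*

The proof is in Appendix C. It also shows, for an arbitrary sensor, that (i) is necessary and that (i) and (ii) together are sufficient.

The hypothesis on the sensor cannot be weakened. Suppose that $t$ and $t'$ share no observation, and take $\mathcal T_s=\{e_t,e_{t'}\}$ for every $s$. The next state is then always revealed, so $\Phi W=\min\{W(e_t),W(e_{t'})\}$ is constant on $\mathcal B$. This set is mergeable, although it is nonconvex and violates (ii).

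### 3.2. Uncertain sensor

Now consider $k$ binary sensors, so that $\mathcal Z=\{-1,1\}^k$. Fix vectors $u_j\in\mathbb R^{\mathcal S}$ with entries of arbitrary sign. Fix also nonempty compact convex sets $\mathcal T_s\subset\mathcal B$ and $C_j\subset\mathbb R^{\mathcal S}$. Let $\mathcal P$ consist of
$$p(t,z|s)=2^{-k}\Big(T(t|s)+\sum_{j=1}^k z_j\,u_j(s)\,c_j(t)\Big),\qquad T(\cdot|s)\in\mathcal T_s,\quad c_j\in C_j, \tag{6}$$
where we assume that all these numbers are nonnegative. The unknown vector $c_j$ is common to all current states.

A small instance is the *change detector*. It has $\mathcal S=\{1,2\}$, $k=1$, $T\equiv1/2$ and $u_1=(1,-1)$, and $C_1$ is the disc of radius $1/8$ around $(1/4,-1/4)$. Its sensor reports whether the state has changed. The accuracy depends on the new state, and the pair of accuracies lies within distance $1/8$ of $(3/4,3/4)$.

**Theorem 4.** *Every set of the form (6) is mergeable. For the change detector $\mathcal P$, no compact rectangular set $\mathcal P'$, convex or not and with any finite set of observations, satisfies $\Phi_{\mathcal P'}W=\Phi_{\mathcal P}W$ for all piecewise linear convex $W$.*

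The proof is in Appendix D. It also shows that the worst kernel of the change detector can depend on the belief.

## 4. Examples

**A mergeable set with a hole.** Take two states and any known sensor. Let $(T(2|1),T(2|2))$ be either $(0,0)$ or $(1/2,\theta)$ with $1/2\le\theta\le1$. This set is neither convex nor rectangular. Identifying a belief with the probability of state 2, we have
$$F(b)=\{0\}\cup\big[\tfrac12,\tfrac{1+b(2)}2\big],\qquad H(b)=\big(0,\tfrac12\big).$$
Conditions (i) and (ii) hold, so every $V_n$ is convex. The hole does affect the value. With a single observation and $W(y)=|y(2)-1/4|$, we have $\Phi W=1/4$, whereas the convex hull of the set gives $0$.

**Sharpness of (5).** Take one action, one observation and three states. States 1 and 2 pay 1, and state 3 is absorbing and pays 0. Fix $0<\varepsilon\le1/2$. The adversary chooses $\theta\in[0,1]$. States 1 and 2 move to state 3 with probabilities $2\varepsilon\theta$ and $2\varepsilon(1-\theta)$, respectively, and otherwise stay put.

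Forgetting the hint in a splitting of $b$ amounts to using an averaged parameter $\theta_1$ at state 1 and another, $\theta_2$, at state 2. Compare this with using the parameter of the likelier of the two states at both. The total variation distance is $2\varepsilon\min\{b(1),b(2)\}|\theta_1-\theta_2|\le\varepsilon$. Hence $\delta\le\varepsilon$.

We have $V_0(e_1)=V_0(e_2)=\sum_{k<N}\gamma^k(1-2\varepsilon)^k$. Starting from $\bar b=(e_1+e_2)/2$, neither state 1 nor state 2 ever has mass above $1/2$, so at most $\varepsilon$ is absorbed in each step. Therefore
$$V_0(\bar b)-\operatorname{vex}V_0(\bar b)\ge\sum_{k<N}\gamma^k\big[1-k\varepsilon-(1-2\varepsilon)^k\big]=\varepsilon\sum_{k=1}^{N-1}k\gamma^k-O(\varepsilon^2).$$
Letting $\varepsilon\to0$ proves the last assertion of Theorem 2.

## 5. Related work and conclusion

The closest work is Osogami (2015), whose Bellman equation we use. Nakao et al. (2021) prove convexity for rectangular moment-based ambiguity, and Horák et al. (2023) treat one-sided partially observable stochastic games. Saghafian (2018) obtains a piecewise linear convex value function when the worst model is independent of the belief, and uses Blackwell's order to give a sufficient condition for this. Caduri Kalif & Indelman (2026) prove Lipschitz continuity without rectangularity. Bovy et al. (2024) show that the value depends on when the adversary commits to its choices. We do not address their variants in which choices persist over time.

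For fully observable processes, Grand-Clément et al. (2024) characterize the uncertainty sets that admit dynamic programming. Condition (i) says that, for each vector $\alpha$, one $T\in\mathcal T$ minimizes all entries of $T\alpha$. This is the one-action form of their weak simultaneous solvability. In their setting, every such set is equivalent to a rectangular one. Theorem 4 shows that the analogous statement for convexity under partial observability is false.

Our proofs borrow three classical ideas. Splitting a belief to convexify a value function goes back to Aumann & Maschler (1995). Lemma 1 adapts the comparison of experiments of Blackwell (1953) and Le Cam (1964) to a set of kernels. Detecting nonconvexity through ties between minimizers is the idea behind the theorem of Motzkin (1935) on nearest points.

We have characterized the uncertainty sets for which α-vectors represent the robust value function for all rewards, and we have bounded their error sharply for the remaining sets. Two questions remain open: the complexity of computing $\delta$, and a geometric description of mergeable sets when some states share no observation.

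## A. Proof of Theorem 1

**Lemma 1.** *Let $b\in\mathcal B$, and let $x$ be any table with $m$ columns and total mass one. Then*
$$d(x,b)=\max_{W\in\mathcal W}\big[\Phi W(b)-\langle W,x\rangle\big].$$
*A piecewise linear $W$ attains the maximum. A lottery with $m+1$ parts attains the infimum defining $d(x,b)$.*

*Proof.* Let $W\in\mathcal W$, and let $y$ be a lottery at $b$. Homogeneity gives $\Phi W(b)\le\langle W,y\rangle$. Since the α-vectors of $W$ lie in $[0,1]^{\mathcal S}$, the difference $\langle W,y\rangle-\langle W,xG\rangle$ is at most the sum of the positive entries of $y-xG$. That sum is $\frac12\|y-xG\|_1$. By (1), we obtain $\Phi W(b)-\langle W,x\rangle\le d(x,b)$.

For the reverse inequality, define, for $h\in\mathbb R_+^m$,
$$f_0(h)=\min\big\{\tfrac12\|xJ-bq\|_1:\ q\in\mathcal P,\ J\in\mathbb R_+^{m\times\mathcal Z},\ J\mathbf 1=h\big\}.$$
Let $f$ be the greatest convex minorant of $f_0$. By Carathéodory's theorem (Rockafellar, 1970, Corollary 17.1.5), $f(\mathbf 1)$ is the infimum of $\sum_{j=1}^{m+1}\lambda_jf_0(h_j)$ over convex combinations $\sum_j\lambda_jh_j=\mathbf 1$.

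If $(q_j,J_j)$ attains $f_0(h_j)$, then $G=\bigoplus_j\lambda_jJ_j$ is row-stochastic, and
$$\sum_j\lambda_jf_0(h_j)=\tfrac12\Big\|xG-\bigoplus_j\lambda_jbq_j\Big\|_1.$$
Thus $f(\mathbf 1)\ge d'\ge d(x,b)$, where $d'$ is the infimum restricted to lotteries with $m+1$ parts. Compactness shows that $d'$ is attained.

The function $f$ is finite and convex on $\mathbb R_+^m$, so it has a subgradient $-c$ at the interior point $\mathbf 1$. For all $q\in\mathcal P$ and $J\ge0$, it follows that
$$c\cdot J\mathbf 1+\tfrac12\|xJ-bq\|_1\ge f(\mathbf 1)+c\cdot\mathbf 1. \tag{7}$$
Define
$$W_0(v)=\inf_{\eta\in\mathbb R_+^m}\big[c\cdot\eta+\tfrac12\|x\eta-v\|_1\big].$$
Minimizing (7) over each column of $J$ gives $\langle W_0,bq\rangle\ge f(\mathbf 1)+c\cdot\mathbf 1$. In particular, these linear programs are bounded, so their common dual feasible set is nonempty. Duality gives
$$W_0(v)=\max\big\{\alpha\cdot v:\ \|\alpha\|_\infty\le\tfrac12,\ \alpha\cdot x_i\le c_i\text{ for all }i\big\}.$$
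Hence $\langle W_0,x\rangle\le c\cdot\mathbf 1$. The function $W=W_0+\frac12$ on $\mathcal B$ is a piecewise linear member of $\mathcal W$, and
$$\Phi W(b)-\langle W,x\rangle\ge f(\mathbf 1)\ge d'\ge d(x,b).$$
By the first paragraph, equality holds throughout. ∎

**(a) implies (b).** Let $b=b_1+b_2\in\mathcal B$ with $b_i\ge0$, and let $p_i$ attain $\Phi W(b_i)$. Some lottery $y$ at $b$ is a garbling of $b_1p_1\oplus b_2p_2$. By (1),
$$\Phi W(b)\le\langle W,y\rangle\le\Phi W(b_1)+\Phi W(b_2).$$
Since $\Phi W$ is homogeneous, it is convex.

**(b) implies (c).** Apply backward induction to (2), using that a maximum of convex functions is convex. The same induction proves the first sentence of the theorem.

**(c) implies (d).** Suppose that $d(x,b)>0$ for a splitting $x=\bigoplus_ib_ip_i$ of $b$. Lemma 1 provides $W\in\mathcal W$, with a finite set $\Lambda$ of α-vectors, such that
$$\Phi W(b)>\langle W,x\rangle\ge\sum_i\Phi W(b_i).$$
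So $\Phi W$ is not convex. Take $N=2$, $\mathcal A=\Lambda$, $r_0=0$ and $r_1(\cdot,\alpha)=\alpha$. Then $V_1=W$ and $V_0=\gamma\Phi W$, contradicting (c).

**(d) implies (a).** The infimum defining $d(x,b)$ is attained, by Lemma 1. ∎

The counterexample to (c) has a variant with time-independent rewards. Add an absorbing state with reward $-1/\gamma$. On $\mathcal S$, let action $\alpha\in\Lambda$ pay $\alpha$ and lead to the new state, and let one further action pay $0$ and have uncertainty set $\mathcal P$. With $N=2$, we have $V_0=\max\{\gamma\Phi W,\,W-1\}=\gamma\Phi W$ on $\mathcal B$.

## B. Proof of Theorem 2

By homogeneity, $\operatorname{vex}\Phi W(b)$ is the infimum of $\sum_i\Phi W(b_i)$ over decompositions $b=\sum_ib_i$ with $b_i\ge0$. Equivalently, it is the infimum of $\langle W,x\rangle$ over splittings $x$ of $b$. Exchanging the suprema over $W$ and $x$ and applying Lemma 1 proves (4).

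Let $M_n=\sum_{k=0}^{N-n-1}\gamma^k$. By induction, $\Lambda_n$ is a nonempty compact subset of $[0,M_n]^{\mathcal S}$. For a fixed $p$,
$$\langle U_{n+1},bp\rangle=\max_{(\alpha_z)\in(\operatorname{conv}\Lambda_{n+1})^{\mathcal Z}}\ \sum_sb(s)\sum_{t,z}p(t,z|s)\alpha_z(t).$$
The minimax theorem, applied to $b$ and $(\alpha_z)$, shows that (3) holds exactly when $\beta\cdot b\le\Phi_{\mathcal P^a}U_{n+1}(b)$ for all $b\in\mathcal B$.

If $\beta$ satisfies (3), so does its positive part, because the right side is nonnegative. The supremum of the linear minorants of a continuous function on $\mathcal B$ is its greatest convex minorant. Therefore
$$U_n(b)=\max_a\big[r_n(\cdot,a)\cdot b+\gamma\operatorname{vex}\Phi_{\mathcal P^a}U_{n+1}(b)\big].$$

The operator $\Phi$ is monotone and commutes with adding a constant on $\mathcal B$. Hence $U_n\le V_n$ by induction. Let $\Delta_n=\sup(V_n-U_n)$. Applying (4) to $U_{n+1}\in M_{n+1}\mathcal W$ gives
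$$\Delta_n\le\gamma(\Delta_{n+1}+\delta M_{n+1}),\qquad\Delta_N=0.$$
Solving this recursion gives (5). ∎

## C. Proof of Theorem 3

Let $\Omega_z$ be the diagonal matrix with entries $\omega(z|t)$, and put $\widehat W(y)=\sum_zW(\Omega_zy)$. Then
$$\Phi W(b)=\min_{y\in F(b)}\widehat W(y).$$
The map $W\mapsto\widehat W$ is linear, preserves convexity, and fixes linear functions. Below, $\|\cdot\|$ is the Euclidean norm, and a belief is *interior* if all its entries are positive.

### C.1. Sufficiency and the rectangular case

Assume (ii). Let $H$ be the common set of holes, and let $F_0=\bigcap_bF(b)$. For $y\in H$ and $x\in F(b)$, let $x^\circ\ne y$ be the first point of $F(b)$ on the segment from $y$ to $x$. The half-open segment $[y,x^\circ)$ lies in $H$, hence in every $K(b')$. Thus $x^\circ$ lies in every $K(b')$ but not in $H$, so
$$x^\circ\in F_0. \tag{8}$$

Assume (i) as well, and let $W$ be continuous and convex. Condition (i) makes $b\mapsto\min_{K(b)}\widehat W$ convex. If none of these minima is attained in $H$, this function equals $\Phi W$.

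Otherwise, some $y\in H$ minimizes $\widehat W$ over some $K(b_0)$. For any $b$ and $x\in F(b)$, (8) gives $\widehat W(y)\le\widehat W(x^\circ)$. Convexity along the segment then gives $\widehat W(x^\circ)\le\widehat W(x)$. So $\Phi W$ is the constant $\min_{F_0}\widehat W$. In both cases $\Phi W$ is convex, and $\mathcal P$ is mergeable by Theorem 1.

Now suppose that $\mathcal T$ is rectangular and satisfies (ii). Take $x,x'\in F_0$, $\lambda\in[0,1]$ and states $s\ne s'$. The point $\lambda x+(1-\lambda)x'$ belongs to $F(\lambda e_s+(1-\lambda)e_{s'})$, so it is not in $H$. It also belongs to every $K(b)$. Thus $F_0$ is convex.

Any $y\in H$ is a convex combination of points $x_i\in F(b)$. Each $x_i^\circ-y$ is a positive multiple of $x_i-y$, so $y\in\operatorname{conv}\{x_i^\circ\}\subset F_0$, which is impossible. Hence $H$ is empty, and every $\mathcal T_s=F(e_s)$ is convex. Conversely, convex sets $\mathcal T_s$ satisfy (i) and have no holes. The last sentence of the theorem therefore follows from the characterization.

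### C.2. Necessity of (i), and a lemma on ties

From now on, $\mathcal P$ is mergeable. For $W(y)=\alpha\cdot y$, the function $\Phi W(b)=\min_TbT\alpha$ is concave as well as convex. Hence
$$\min_{y\in K(b)}\alpha\cdot y=\sum_sb(s)\min_{y\in K(e_s)}\alpha\cdot y\qquad\text{for every }\alpha,$$
which is (i).

Assume also that every two states share an observation. Call $W$ *regular* if it is smooth on the affine hull of $\mathcal B$ and its Hessian there is positive definite at every point of $\mathcal B$. For regular $W$, the function $\widehat W$ is strictly convex. Indeed, distinct beliefs $y,y'$ are linearly independent on some pair of states. For an observation $z$ shared by that pair, $\Omega_zy$ and $\Omega_zy'$ are linearly independent, and $W$ is strictly subadditive on such vectors.

**Lemma 2.** *Let $W$ be regular and $b_0$ interior. If $\widehat W$ has two distinct minimizers on $F(b_0)$, then $b_0$ minimizes $\Phi W$ on $\mathcal B$.*

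*Proof.* Subtract a constant so that $\Phi W(b_0)=0$. We will show that every minimizer determines the same slope of $\Phi W$ at $b_0$. We then perturb $W$ so as to rescale this slope at only one of two minimizers, which forces the slope to vanish.

**Step 1: slopes.** When $\Omega_zx\ne0$, call $\pi_z(x)=\Omega_zx/\|\Omega_zx\|_1$ a *posterior* of $x$. For $x,y\in\mathcal B$, put
$$D_x(y)=\|y-x\|^2+\sum_{t\notin\operatorname{supp}x}y(t).$$
For smooth $\psi$, let $\nabla\psi$ be the gradient of its homogeneous extension. Define $\nabla\widehat\psi(x)$ by taking
$$\sum_{z:\,\Omega_zx\ne0}\Omega_z\nabla\psi(\pi_z(x))$$
and setting its entries outside $\operatorname{supp}x$ to zero. Taylor's formula and Euler's identity give, for fixed $x$,
$$\widehat\psi(y)=\nabla\widehat\psi(x)\cdot y+O(D_x(y)). \tag{9}$$
Here the discarded entries, and the terms with $\Omega_zx=0$, contribute at most a constant times the mass of $y$ outside $\operatorname{supp}x$.

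Since $\Phi W$ is convex, it has a supporting linear function $\beta\cdot b$ at $b_0$. Let $x=b_0T$ be any minimizer. Because $b_0$ is interior, every $bT$ is supported in $\operatorname{supp}x$. By (9),
$$\beta\cdot b\le\Phi W(b)\le b\cdot T\nabla\widehat W(x)+O(\|b-b_0\|^2),$$
with equality at $b_0$. Thus
$$T\nabla\widehat W(x)=\beta\quad\text{for every minimizer }x=b_0T. \tag{10}$$
It suffices to prove $\beta=0$.

**Step 2: isolating two minimizers.** Let $Y$ be the finite set of posteriors of two distinct minimizers, and put $\varphi=\prod_{v\in Y}D_v$. Then $\widehat\varphi\ge0$ on $\mathcal B$. Its zero set $X$ consists of the beliefs whose posteriors all lie in $Y$.

The indexed family $(\pi_z(y))_z$ determines the support of $y$. Through shared observations, it also determines the ratios between the positive entries of $y$. Hence $X$ is finite. For each $x\in X$, there is $c>0$ such that
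$$\widehat\varphi\ge cD_x\ \text{ near }x,\qquad\nabla\widehat\varphi(x)=0. \tag{11}$$

To prove the inequality, note that near $x$ the value $\widehat\varphi(y)$ is at least a positive constant times $\sum_{z:\Omega_zx\ne0}D_{\pi_z(x)}(\pi_z(y))$. Fix $t_0\in\operatorname{supp}x$, and for each $t$ take an observation $z$ shared by $t$ and $t_0$. The ratio $y(t)/y(t_0)$ is a fixed multiple of $\pi_z(y)(t)/\pi_z(y)(t_0)$. So it differs from $x(t)/x(t_0)$ by $O(\|\pi_z(y)-\pi_z(x)\|)$, and $y(t)=O(\pi_z(y)(t))$. These estimates bound the two terms of $D_x(y)$.

The gradient in (11) vanishes by (9), because $\widehat\varphi$ attains its minimum value zero at $x$, and $x$ is in the relative interior of its face.

Let $X_0$ be the zero set of $\widehat W+\widehat\varphi$ in $F(b_0)$. It is finite and has at least two points. The strictly convex function $\widehat W$ vanishes on $X_0$, so every point of $X_0$ is a vertex of $\operatorname{conv}X_0$. Choose an edge $[x_1,x_2]$ of this polytope. Choose also a linear function $\ell$ that vanishes at $x_1,x_2$ and is positive on the rest of $X_0$.

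**Step 3: prescribing two gradients.** Let $\mathcal G$ be the space of pairs of vectors $(g_1,g_2)$ with $\operatorname{supp}g_i\subset\operatorname{supp}x_i$ and $g_i\cdot x_i=0$. We claim that every such pair equals $(\nabla\widehat\psi(x_1),\nabla\widehat\psi(x_2))$ for a smooth $\psi$ that vanishes on $Y$.

Take vectors $\alpha_v$ with $\alpha_v\cdot v=0$, one for each $v\in Y$. Using bump functions, choose $\psi(y)=\alpha_v\cdot y$ near each $v$. The resulting gradients define a linear map from the families $(\alpha_v)$ into $\mathcal G$. We show that it is onto.

Every linear functional on $\mathcal G$ has the form $\sum_{i,t}f_i(t)x_i(t)g_i(t)$. It is zero if each $f_i$ is constant on $\operatorname{supp}x_i$. Let $\mu_i(v)=\sum_{z:\pi_z(x_i)=v}\|\Omega_zx_i\|_1$. On the image of our map, the functional equals
$$\sum_{v\in Y}\sum_t\big[\mu_1(v)f_1(t)+\mu_2(v)f_2(t)\big]v(t)\alpha_v(t).$$
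Suppose that this vanishes for all $(\alpha_v)$. Then, whenever $v(t)v(t')>0$,
$$\mu_1(v)\big[f_1(t)-f_1(t')\big]+\mu_2(v)\big[f_2(t)-f_2(t')\big]=0. \tag{12}$$

Let $t,t'\in\operatorname{supp}x_1$. In each of the following cases, there is $v$ with $v(t)v(t')>0$ and $\mu_1(v)>0=\mu_2(v)$, so that $f_1(t)=f_1(t')$.

- If $x_2(t)x_2(t')=0$, take $v=\pi_z(x_1)$ for any shared observation $z$.
- If $x_2(t)x_2(t')>0$ and $x_1(t)/x_1(t')>x_2(t)/x_2(t')$, take $v=\pi_z(x_1)$ for a shared observation that maximizes $\omega(z|t)/\omega(z|t')$. No posterior of $x_2$ has the ratio $v(t)/v(t')$. The opposite strict inequality is handled by exchanging $t$ and $t'$.

These pairs connect $\operatorname{supp}x_1$ if the two supports are disjoint, or if $x_2/x_1$ is nonconstant on $\operatorname{supp}x_1$. Since $x_1\ne x_2$, one of these alternatives holds, possibly after exchanging $x_1$ and $x_2$. So $f_1$ is constant on $\operatorname{supp}x_1$, and the first term of (12) always vanishes.

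Applying (12) to the posteriors of $x_2$ under shared observations now shows that $f_2$ is constant on $\operatorname{supp}x_2$. The functional is therefore zero on $\mathcal G$, which proves the claim.

**Step 4: perturbation.** By Step 3, we can choose $\psi$ vanishing on $Y$ such that $\chi=\ell+\psi$ satisfies
$$\nabla\widehat\chi(x_1)=\nabla\widehat W(x_1),\qquad\nabla\widehat\chi(x_2)=0.$$
On $X_0$ we have $\widehat\chi=\ell$. By (9), $\widehat\chi=\widehat W+O(D_{x_1})$ near $x_1$, and $\widehat\chi=O(D_{x_2})$ near $x_2$. Consequently there is $C>0$ with
$$\widehat\chi\ge-C(\widehat W+\widehat\varphi)\quad\text{on }F(b_0).$$
Near $x_1$ and $x_2$, this follows from (11) and $\widehat W\ge0$. Near the other points of $X_0$, the left side is positive. Away from $X_0$, it follows from compactness.

For small $\varepsilon\in(0,1)$, the function $W'=W+\varepsilon(\varphi+\chi/C)$ is regular. Its transform $\widehat{W'}$ is nonnegative on $F(b_0)$ and vanishes at $x_1$ and $x_2$. Its gradients there are $(1+\varepsilon/C)\nabla\widehat W(x_1)$ and $\nabla\widehat W(x_2)$. Applying (10) to both $W$ and $W'$ gives $(1+\varepsilon/C)\beta=\beta$. Hence $\beta=0$. ∎

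### C.3. Necessity of (ii)

Let $R=\bigcup_bF(b)$. We first prove two facts for interior $b_0$ and $y\in H(b_0)$.

- **(A)** $y\notin R$.
- **(B)** If $u\cdot(x-y)\le0$ for all $x\in K(b_0)$, then the same holds for all $x\in\operatorname{conv}R$.

Take $W(y)=\|y\|^2$ on $\mathcal B$, and put $w=\widehat W\ge0$. For $y'\in K(b_0)$, let $E(y')$ be the minimum of $\sum_i\lambda_iw(x_i)$ over convex combinations $y'=\sum_i\lambda_ix_i$ of points of $F(b_0)$. The convex hull of the graph of $w$ over $F(b_0)$ is compact. So the minimum is attained, and $E$ is nonnegative, convex and lower semicontinuous. Strict convexity of $w$ gives $E(y)>w(y)$.

Let $u$ be as in (B), and let $M\ge0$ and $L>0$. Choose $y^*$ to minimize
$$E(y')-Mu\cdot(y'-y)+L\|y'-y\|^2$$
over $y'\in K(b_0)$. Comparing with $y'=y$ gives $\|y^*-y\|^2\le E(y)/L$. Hence $y^*\in H(b_0)$ for all large $L$, uniformly in $M$.

The vector $\xi=Mu-2L(y^*-y)$ is a subgradient of $E$ at $y^*$. Since $w\ge E$ on $F(b_0)$, every $x\in F(b_0)$ satisfies
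$$w(x)\ge E(y^*)+\xi\cdot(x-y^*). \tag{13}$$
Equality holds at every point with positive weight in a combination attaining $E(y^*)$. There are at least two such points, because $y^*\notin F(b_0)$. Lemma 2, applied to the regular function $x\mapsto W(x)-\xi\cdot x$, extends (13) to all $x\in R$.

If $y\in R$, take $M=0$ and $x=y$ in (13). This gives $w(y)\ge E(y^*)$. Letting $L\to\infty$ yields $w(y)\ge E(y)$, a contradiction. This proves (A).

For (B), fix a large $L$. We have $u\cdot(y-y^*)\ge0$, and $\mathcal B$ has diameter $\sqrt2$. So (13) gives $w(x)\ge Mu\cdot(x-y)-4L$ for all $x\in R$. Letting $M\to\infty$ proves (B).

Finally, let $y$ belong to some $H(b)$, and put $B_y=\{b\in\mathcal B:y\in H(b)\}$. The maps $F$ and $K$ are continuous in the Hausdorff distance. Thus, if $b\in B_y$ and $b'$ is interior and close enough to $b$, the nearest point $y'$ of $K(b')$ to $y$ lies in $H(b')$. Applying (B) at $y'$, with $u=y-y'$ and $x=y$, gives $y=y'$. Hence $b'\in B_y$.

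In particular, $B_y$ contains an interior belief, so $y\notin R$ by (A). Therefore $B_y=\{b:y\in K(b)\}$, which is closed. Its intersection with the connected set of interior beliefs is nonempty, relatively open and relatively closed. So $B_y$ contains all interior beliefs and, being closed, equals $\mathcal B$. This is (ii). ∎

## D. Proof of Theorem 4

**Mergeability.** Consider a splitting $bp\oplus b'p'$, where the kernels have parameters $(T,c)$ and $(T',c')$. Put $\eta_j=u_j\cdot b$ and $\eta_j'=u_j\cdot b'$.

In the first part, flip $z_j$ whenever $\eta_j<0$. In the second, flip it whenever $\eta_j'<0$. Then forget the hint. By convexity of $\mathcal T_s$ and $C_j$, column $z$ becomes
$$2^{-k}\Big((b+b')T''+\sum_jz_j\big(|\eta_j|+|\eta_j'|\big)c_j''\Big)$$
for admissible parameters $(T'',c'')$.

Choose $\kappa_j\in[-1,1]$ with $\kappa_j(|\eta_j|+|\eta_j'|)=\eta_j+\eta_j'$. Flip each $z_j$ independently with probability $(1-\kappa_j)/2$. This multiplies the coefficient of $z_j$ by $\kappa_j$. The result is $(b+b')p''$ with $p''\in\mathcal P$, which is a lottery with one part.

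**Test functions for the change detector.** Put $m=(1/2,1/2)$ and $\tau=b(1)-b(2)$. The columns of $bp$ are $(m\pm\tau c)/2$. Let
$$h(v)=\min_{c\in C_1}v\cdot c=\tfrac14\big(v(1)-v(2)\big)-\tfrac18\|v\|.$$
Choose a short open arc $I$ of unit vectors around $v_0=(1,-1)/\sqrt2$ on which $h(v)>2|v\cdot m|$. For $v\in I$, put $W_v(y)=|v\cdot y|$. Then $\langle W_v,bp\rangle=\max\{|v\cdot m|,\ |\tau|\,v\cdot c\}$, so
$$\Phi_{\mathcal P}W_v(b)=\big(b(1)-b(2)\big)h(v)\qquad\text{whenever }\tau\ge\tfrac12. \tag{14}$$

For $W_{v_0}+W_v$ with $v\in I\setminus\{v_0\}$, the worst $c$ minimizes $v_0\cdot c$ when $\tau>0$ is small, and it minimizes $(v_0+v)\cdot c$ when $\tau=1$. These minimizers differ, so the worst kernel depends on the belief.

**No rectangular equivalent.** Suppose that a set $\mathcal P'$ as in the theorem exists. Fix $b=(7/8,1/8)$. For $v\in I$, let $x=bp$ attain (14). Its two columns satisfy $v\cdot x_+>0>v\cdot x_-$.

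Every piecewise linear convex $W$ satisfies $\Phi_{\mathcal P'}W(b)=\Phi_{\mathcal P}W(b)\le\langle W,x\rangle$. By Lemma 1, some garbling $xG$ is a lottery at $b$ over $\mathcal P'$. Therefore
$$\langle W_v,x\rangle\ge\langle W_v,xG\rangle\ge\Phi_{\mathcal P'}W_v(b)=\langle W_v,x\rangle.$$
Equality in the first inequality means that no column of $xG$ mixes $x_+$ with $x_-$. Equality in the second means that every kernel with positive weight in the lottery is a minimizer.

Choose one such kernel $q^v$. Each column of $bq^v$ either vanishes or has nonzero inner product with $v$. If column $z$ vanishes, then $q^v(\cdot,z|s)=0$ for both $s$. Define
$$\sigma^v_z=\operatorname{sign}\big(v\cdot(bq^v)_z\big),\qquad f^v_s=\sum_z\sigma^v_z\,q^v(\cdot,z|s).$$
For $b'$ near $b$, we have $\langle W_v,b'q^v\rangle=\sum_sb'(s)\,v\cdot f_s^v$. This linear function dominates (14) near $b$ and agrees with it at $b$. Hence
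$$v\cdot f^v_1=h(v),\qquad v\cdot f^v_2=-h(v). \tag{15}$$

The arc $I$ is uncountable, and there are finitely many sign patterns. So there are a pattern $\sigma$, a number $\rho>0$, and infinitely many $v$ such that $\sigma^v=\sigma$ and $|v\cdot(bq^v)_z|\ge\rho$ whenever $\sigma_z\ne0$. By compactness, three of these vectors have kernels within $\rho/2$ of one another in every entry. Name them so that $v_2=a_1v_1+a_3v_3$ with $a_1,a_3>0$. The strict triangle inequality gives $a_1+a_3>1$, so
$$h(v_2)>a_1h(v_1)+a_3h(v_3). \tag{16}$$

For $i\in\{1,3\}$, form the kernel that uses $q^{v_i}$ at state 1 and $q^{v_2}$ at state 2. It belongs to $\mathcal P'$ by rectangularity. By the choice of the three vectors, its columns at $b$ still have the sign pattern $\sigma$ against $v_i$. So (14) and (15) give
$$b(1)h(v_i)+b(2)\,v_i\cdot f_2^{v_2}\ge\big(b(1)-b(2)\big)h(v_i),$$
that is, $v_i\cdot f_2^{v_2}\ge-h(v_i)$. Combining these two inequalities with weights $a_1$ and $a_3$ yields
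$$-h(v_2)=v_2\cdot f_2^{v_2}\ge-a_1h(v_1)-a_3h(v_3),$$
which contradicts (16). ∎
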